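# An exact ISS small-gain theorem for transport networks, and instability in $L^p$, $p\neq2$, of weakly damped infinite wave networks with generic lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-to-state stability (ISS) of hyperbolic networks with infinitely many boundary couplings of arbitrary sign. Travel times are bounded above and away from zero. For transport networks whose coupling matrix has bounded modulus on $\ell^p$, we give a small-gain condition that implies exponential ISS in $L^p$ and is also necessary when the travel times are rationally independent. The main result concerns connected wave networks with Kirchhoff junctions. We assume bounded degrees, uniformly comparable admittances, a uniform admittance jump at vertices of degree two, and rationally independent travel times. For each $p\ne2$, if the damping per edge is below a threshold depending only on $p$ and these bounds, the $L^p$ gain between two junctions grows at least exponentially with their distance. Every infinite network of this kind therefore fails to be ISS in $L^p$. On graphs of uniformly subexponential growth with constant positive damping, this happens although the spectral, resolvent and Hale–Silkowski tests all indicate stability.

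## 1. Introduction

Pipelines, canals and transmission lines are modeled by one-dimensional hyperbolic equations coupled at the vertices of a graph. Disturbances typically enter at those vertices, and ISS is the standard way to measure their effect. For large networks one wants a criterion that involves only the couplings and survives the passage to infinitely many components.

Small-gain theorems for infinite networks [9, 13] give sufficient conditions in terms of nonnegative gains. El Gantouh, Zheng, Zhu and Li [7] ask for a sharp criterion under infinitely many boundary couplings. For a class of positive systems they characterize exponential ISS by $s(A)<0$ and $r(PD_0)<1$, where $A$ is the uncoupled generator and $PD_\lambda$ is the loop transfer function. They apply this to kinetic transport in $L^1$; see also [6].

Positivity excludes waves, since a junction can reflect a wave with reversed sign. Still, there are three reasons to expect that some frequency-domain criterion remains exact.

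- For finite hyperbolic systems the spectrum determines exponential stability [11]. With rationally independent delays, the Hale–Silkowski criterion applies [8, Ch. 9, Thm. 6.1], [3].
- In Hilbert spaces a resolvent bound on the right half-plane suffices [14].
- For positive semigroups on $L^p$, $p<\infty$, the spectral bound equals the growth bound [16].

We show that this expectation fails throughout the standard class of infinite wave networks, and we identify the condition that does decide ISS. There are two contributions.

1. For transport networks with signed couplings of bounded modulus and rationally independent travel times, ISS is equivalent to a small-gain condition for a lifted gain operator (Theorem 3.1). The condition reduces to $r(PD_0)<1$ for positive couplings, and to the Hale–Silkowski condition for finitely many delays.
2. Every uniformly nondegenerate Kirchhoff network with rationally independent travel times and weak damping amplifies $L^p$ disturbances exponentially with distance, for each $p\neq2$ (Theorem 3.2). No periodicity or growth condition is imposed on the graph. The constants do not depend on its size, so the result also applies to large finite networks.

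The closest earlier work known to us is that of Beli, Ignat and Zuazua [2]. They constructed layered media for which the constant in an $L^1$-type wave estimate is arbitrarily large. Theorem 3.2 instead concerns every network in a class, tolerates damping, and reaches exponents arbitrarily close to $2$. Differences between $H^\infty$ and $L^\infty$ gains are familiar from string stability [15]. The wave equation in higher dimensions is ill-posed in $L^p$, $p\neq2$ [12], whereas our networks are well-posed in every $L^p$.

The proofs use three known ideas: grouping paths by the number of times each delay occurs [3], transference of Fourier multipliers [4, 5], and the unboundedness in $L^p$ of the space-time Schrödinger resolvent [10]. The new step is to find that resolvent as a scaling limit of transfer functions along any geodesic ray of the network. This produces finite pieces with large $L^p$ gain. Independence of the travel times then makes the gains of successive pieces multiply.

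Section 2 contains preliminaries. The results are stated in Section 3 and proved in Section 4. Section 5 treats lines with general losses and two examples. Appendix A proves the multiplier lemmas.

**Notation.** We write $r(\cdot)$ for the spectral radius, $p'$ for the conjugate exponent, and $\mathbb D$, $\mathbb T$ for the open unit disc and the unit circle. Pairings are bilinear. We read $L^\infty(I;\ell^\infty(J))$ as $L^\infty(I\times J)$. In a graph, $\operatorname{dist}$ counts edges, $B(v,R)$ is the subgraph induced on the closed ball, and a leaf is a vertex of degree one in the whole graph. Products and exponentials of indexed families are taken componentwise.

## 2. Preliminaries

### 2.1. Transport networks as boundary control systems

Let $J$ be a countable set of channels and $E$ a countable set of labels. Each channel $j$ has a label $e(j)$, and channels with the same label share their travel time $\tau_j=\tau_{e(j)}$. A family $\tau=(\tau_e)_{e\in E}$ of travel times is always assumed to satisfy
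$$0<\underline\tau:=\inf_e\tau_e\le\bar\tau:=\sup_e\tau_e<\infty .$$
It is *independent* if it is linearly independent over $\mathbb Q$.

Let $p\in[1,\infty]$, and let $K$ be a complex matrix such that $|K|=(|K_{ij}|)$ is bounded on $\ell^p=\ell^p(J)$. On $X_p=L^p(\bigsqcup_j(0,\tau_j))$ consider
$$\partial_tz_j+\partial_xz_j=0,\qquad z_i(t,0)=\sum_jK_{ij}z_j(t,\tau_j)+u_i(t),\qquad z(0)=z_0. \tag{2.1}$$
For $\zeta=(\zeta_e)$ put $K(\zeta)=(K_{ij}\zeta_{e(j)})$. The loop transfer function is $PD_\lambda=K(\mathrm e^{-\lambda\tau})$.

Solutions are defined by characteristics. Let $w(t)=z(t,0)$, and extend $w$ and $u$ by zero to $t<0$. Then
$$w=\sum_{n\ge0}\mathcal K_\tau^n(u+f),\qquad (\mathcal K_\tau w)_i(t)=\sum_jK_{ij}w_j(t-\tau_j), \tag{2.2}$$
where $f_i(t)=\sum_jK_{ij}z_{0,j}(\tau_j-t)\mathbf 1_{(0,\tau_j)}(t)$. The sum over $n$ is finite on bounded time intervals. Thus the solution exists, is unique, and is continuous in $X_p$ if $p<\infty$. Moreover,
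$$\sup_{t\le\underline\tau}\|z(t)\|+\|w\|_{L^p(0,\underline\tau;\ell^p)}\le C\big(\|z_0\|+\|u\|_{L^p(0,\underline\tau;\ell^p)}\big). \tag{2.3}$$

For $q\in[p,\infty]$, the system is *exponentially $L^q$-ISS in $X_p$* if there are $M,\omega,\gamma>0$ such that all solutions satisfy
$$\|z(t)\|\le M\mathrm e^{-\omega t}\|z_0\|+\gamma\|u\|_{L^q(0,t;\ell^p)} .$$
It is *exponentially stable* if this holds for $u=0$.

**Lemma 2.1.** *If (2.1) is exponentially stable in $X_p$, there are $M,\omega>0$ such that, for $z_0=0$,*
$$\|\mathrm e^{\omega t}w\|_{L^p(\mathbb R_+;\ell^p)}\le M\|\mathrm e^{\omega t}u\|_{L^p(\mathbb R_+;\ell^p)}.$$

*Proof.* Let $2\omega$ be a decay rate and $I_n=(n\underline\tau,(n+1)\underline\tau)$. Superposition and (2.3) give
$$\|w\|_{L^p(I_n)}\le C'\sum_{m\le n}\mathrm e^{-2\omega(n-m)\underline\tau}\|u\|_{L^p(I_m)}.$$
Multiply by $\mathrm e^{\omega n\underline\tau}$ and apply Young's inequality. ∎

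### 2.2. Multiplier norms of power series

Let $\Gamma$ be the group of finitely supported maps $E\to\mathbb Z$. Let $F=\sum_{\mathbf n\ge0}c(\mathbf n)\zeta^{\mathbf n}$ be a formal power series whose coefficients are scalars or $J\times J$ matrices. Define
$$[F]_p=\sup\Big|\sum_{\mathbf m,\mathbf n}\langle c(\mathbf n)W(\mathbf m),W'(\mathbf m+\mathbf n)\rangle\Big|\in[0,\infty].$$
The supremum is over finitely supported $W,W'$ on $\Gamma\times J$ (on $\Gamma$ in the scalar case) with $\|W\|_p,\|W'\|_{p'}\le1$. This is the $\ell^p$ norm of convolution with $c$. Adding unused variables does not change it.

**Lemma 2.2.**

(a) *$[\,\cdot\,]_p$ is lower semicontinuous under coefficientwise convergence.*

(b) *The norm does not increase if $F$ is replaced by $F(\mu\zeta)$ with all $|\mu_e|\le1$, by a homogeneous part of $F$, or by the coefficient of a power of one variable.*

(c) *Scalar series satisfy $[F]_p=[F]_{p'}$. Nonzero scalar series in disjoint sets of variables satisfy $[F_1F_2]_p\ge[F_1]_p[F_2]_p$.*

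(d) *If $F$ is scalar and holomorphic on $\mathbb D^d$, freezing a variable at a point of $\mathbb D$ does not increase the norm.*

Given vectors $\tau_e\in\mathbb R^k$, put $F_\tau w=\sum_{\mathbf n}c(\mathbf n)w(\cdot-\mathbf n\cdot\tau)$. Its $L^p$ norm $\|F_\tau\|_p$ is computed by pairing bounded, compactly supported functions with finitely many nonzero components.

**Lemma 2.3.**

(a) *If each entry of $c$ is summable over $\mathbf n$, then $\|F_\tau\|_p\le[F]_p$.*

(b) *Let $\tau$ be an independent family of travel times. If each entry of $c$ is summable over $\{\mathbf n\cdot\tau\le T\}$ for every $T$, then $[F]_p\le\|F_\tau\|_p$.*

**Lemma 2.4.** *Let $1\le p<2$ and $k(1/p-1/2)\ge1/2$. Let $F_n$ be uniformly bounded holomorphic functions on polydiscs $\mathbb D^{d_n}$, and let $\theta^n:\mathbb R\times\mathbb R^k\to\mathbb R^{d_n}$ be affine. Suppose that for almost every $(\xi,\eta)$ the radial limits $F_n(\mathrm e^{-\mathrm i\theta^n(\xi,\eta)})$ exist and converge to*
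$$\frac{C}{\kappa+\mathrm i(\kappa_0\xi+\kappa_1\eta_1^2+\dots+\kappa_k\eta_k^2)},\qquad C\ne0,\quad\kappa,\kappa_0,\dots,\kappa_k>0. \tag{2.4}$$
*Then $\sup_n[F_n]_p=\infty$.*

## 3. Problem statement and main results

We ask which condition on the couplings decides ISS, and whether it can be read from the spectra or the inverses of the operators $I-PD_\lambda$.

Define the *lifted gain operator* on $\ell^p(\Gamma\times J)$ by
$$(\mathcal KW)_i(\mathbf m)=\sum_jK_{ij}W_j(\mathbf m-\mathbf 1_{e(j)}),\qquad\rho_p:=r(\mathcal K),$$
where $\mathbf 1_e\in\Gamma$ is the unit vector at $e$. Its powers allow two paths to cancel only if they use each label equally often.

**Theorem 3.1.** *Let $1\le p\le q\le\infty$, and let $|K|$ be bounded on $\ell^p$. The following are equivalent.*

(i) *$\rho_p<1$.*

(ii) *System (2.1) is exponentially $L^q$-ISS in $X_p$ for every family of travel times.*

(iii) *System (2.1) is exponentially stable in $X_p$ for one independent family.*

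*In that case one may take $\gamma=\sum_{n\ge0}((n+1)\bar\tau)^{1/p-1/q}\|\mathcal K^n\|$. In general,*
$$\sup_{\zeta\in\mathbb T^E}r(K(\zeta))\le\rho_p\le r(|K|), \tag{3.1}$$
*with spectral radii taken on $\ell^p$. Both inequalities are equalities if $K\ge0$. The first is an equality if $E$ is finite.*

The left side of (3.1) is the Hale–Silkowski radius. We now turn to networks for which it gives the wrong answer.

Let $G=(V,E)$ be a connected simple graph, finite or infinite, with at least one edge. Each edge has a travel time $\tau_e$ and an admittance $y_e$. For an integer $N\ge3$ we assume:

**(H$_N$)** All degrees are at most $N$, and $1\le y_e\le N$. At each vertex of degree two, the two admittances differ by at least $1/N$.

A vertex of degree two with equal admittances is transparent, so some condition of the last kind is needed to exclude a homogeneous line. For $y\equiv1$, every bounded-degree graph without vertices of degree two is allowed.

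On each edge, identified with $(0,\tau_e)$, the pressure $h$ and the flow $\phi$ satisfy
$$\partial_th+y_e^{-1}\partial_x\phi=-\sigma h,\qquad\partial_t\phi+y_e\partial_xh=-\sigma\phi,\qquad\sigma\ge0. \tag{3.2}$$
At a vertex $v$ we impose the Kirchhoff conditions: the pressure has a common value $h_v$, and the flows leaving $v$ sum to a disturbance $d_v(t)$.

Let $J$ be the set of directed edges, labeled by the underlying edges, and let $\bar j$ be the reversal of $j$. Measuring $x$ and $\phi$ along $j$, put
$$z_j=\tfrac12\big(y_j^{1/2}h+y_j^{-1/2}\phi\big),\qquad Y_v=\sum_{e\ni v}y_e.$$
Then $\partial_tz_j+\partial_xz_j=-\sigma z_j$. The boundary condition in (2.1) holds with
$$K_{ij}=\frac{2\sqrt{y_iy_j}}{Y_v}-\delta_{i\bar j},\qquad u_i=\frac{\sqrt{y_i}}{Y_v}\,d_v \tag{3.3}$$
when $j$ ends and $i$ starts at $v$. The other entries of $K$ vanish. Each vertex block is orthogonal, so $K$ is unitary on $\ell^2$. Multiplying $z_j$ by $\mathrm e^{\sigma x}$ gives (2.1) with matrix $K(\mathrm e^{-\sigma\tau})$.

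Let $S_\sigma(t)$ be the unforced solution operator in the variables $z_j$. For vertices $a,b$, let $\gamma_p(a,b)\in[0,\infty]$ be the $L^p(\mathbb R_+)$ norm of the map $d_a\mapsto h_b$, with zero initial state and no other disturbance.

**Theorem 3.2.** *Let $p\in[1,\infty]\setminus\{2\}$ and $N\ge3$. There are $\sigma_*,c>0$, depending only on $p$ and $N$, with the following property. If the network satisfies* (H$_N$)*, its travel times are independent, and $\sigma\bar\tau\le\sigma_*$, then*
$$\gamma_p(a,b)\ge c\,\mathrm e^{c\operatorname{dist}(a,b)}\qquad\text{for all }a,b\in V. \tag{3.4}$$
*If in addition $G$ is infinite, then*
$$\|S_\sigma(t)\|_{\mathcal L(X_p)}\ge\mathrm e^{(\sigma_*/\bar\tau-\sigma)t}\qquad\text{for all }t\ge0, \tag{3.5}$$
*and the network is not exponentially $L^q$-ISS in $X_p$ for any $q$.*

The next proposition shows what the usual tests report. We say that $G$ has *uniformly subexponential growth* if $\sup_v|B(v,n)|=\mathrm e^{o(n)}$. Such conditions are commonly used to prove $p$-independence of spectra [1].

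**Proposition 3.3.** *Assume* (H$_N$)*. Let the travel times be arbitrary, $\sigma>0$, $\mu=\mathrm e^{-\sigma\underline\tau}$ and $1\le p\le q\le\infty$.*

(a) *We have $\gamma_2(a,b)\le2\mu^{\operatorname{dist}(a,b)}/(1-\mu)$. The network is exponentially $L^q$-ISS in $X_p$ whenever $\sigma\underline\tau>|1/p-1/2|\log N$.*

(b) *Suppose $G$ has uniformly subexponential growth. Then the Hale–Silkowski radius of $PD_0$ on $\ell^p$ is at most $\mu<1$. On the half-plane $\operatorname{Re}\lambda\ge-\sigma/2$, the operators $(I-PD_\lambda)^{-1}$ exist and are uniformly bounded on $\ell^p$. For $p<\infty$, the same holds for the resolvent of the generator on $X_p$.*

(c) *If $G$ has uniformly subexponential growth and the travel times take finitely many values, the network is exponentially $L^q$-ISS in $X_p$.*

**Remark 3.4.** On an infinite graph of uniformly subexponential growth, an arbitrarily small uniform perturbation of the travel times turns the stable network of (c) into an unstable one, provided $p\ne2$ and $\sigma\bar\tau<\sigma_*$. All tests in (b) remain satisfied. Part (a) shows that $\sigma_*$ must tend to zero as $p\to2$. Our proof obtains $\sigma_*$ by compactness and gives no general numerical value; Example 5.3 gives one in a special case.

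## 4. Proof of the main results

### 4.1. Proof of Theorem 3.1

Write $\mathsf K_n$ for $K(\zeta)^n$ regarded as a power series. Its $(i,j)$ entry has coefficients whose absolute sum is at most $(|K|^n)_{ij}$. Moreover, $[\mathsf K_n]_p=\|\mathcal K^n\|$ and $(\mathsf K_n)_\tau=\mathcal K_\tau^n$.

*(i) implies (ii).* Lemma 2.3(a) gives $\|\mathcal K_\tau^n\|\le\|\mathcal K^n\|$, and these norms decay geometrically. The operator $\mathcal K_\tau^n$ involves delays of at most $n\bar\tau$. Hence (2.2) yields
$$\|z(t)\|\le\mathbf 1_{\{t<\bar\tau\}}\|z_0\|+\sum_{n\ge0}\|\mathcal K^n\|\,\|u+f\|_{L^p(t-(n+1)\bar\tau,\,t;\,\ell^p)}.$$
The function $f$ has norm at most $\|K\|\|z_0\|$ and contributes only when $(n+2)\bar\tau>t$. Its contribution therefore decays exponentially. Hölder's inequality bounds the contribution of $u$ with the stated $\gamma$.

*(ii) implies (iii).* Independent families exist because $E$ is countable.

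*(iii) implies (i).* Put $F=\sum_n\mathsf K_n$, so that $w=F_\tau u$ when $z_0=0$. By Lemma 2.1 and translation invariance, the delay operator associated with $F(\mathrm e^{\omega\tau}\zeta)$ has norm at most $M$. Lemma 2.3(b) gives $[F(\mathrm e^{\omega\tau}\zeta)]_p\le M$. By Lemma 2.2(b), $\mathrm e^{n\omega\underline\tau}\|\mathcal K^n\|\le M$ for all $n$. Thus $\rho_p<1$.

*Proof of (3.1).* Rotate the variables and apply Lemma 2.3(a) with $\tau=0$. This gives $\|K(\zeta)^n\|\le\|\mathcal K^n\|$ for $\zeta\in\mathbb T^E$. Young's inequality on $\Gamma$, applied to each entry, gives $\|\mathcal K^n\|\le\||K|^n\|$. If $K\ge0$, the two sides of (3.1) coincide, as one sees by taking $\zeta=1$.

If $E$ is finite, $\mathsf K_n$ has at most $(n+1)^{|E|}$ coefficients. Each has norm at most $\max_{\mathbb T^E}\|K(\zeta)^n\|$. Let $\kappa$ exceed the Hale–Silkowski radius. The resolvents of $K(\zeta)$ are uniformly bounded on the circle of radius $\kappa$, by compactness of $\mathbb T^E$. Cauchy's formula gives $\max_{\mathbb T^E}\|K(\zeta)^n\|\le C\kappa^n$, and so $\rho_p\le\kappa$. ∎

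### 4.2. Proof of Theorem 3.2

We will bound $[\,\cdot\,]_p$ from below for scalar series. By Lemma 2.2(c), it suffices to do this for $p<2$. Fix such a $p$ and an integer $k$ as in Lemma 2.4, and write $[F]=[F]_p$.

By (3.3), the transfer function from $d_a$ to $h_b$ is $Z_{ba}(\mathrm e^{-(\lambda+\sigma)\tau})$, where
$$Z_{ba}(\zeta)=\frac{\delta_{ab}}{Y_a}+\frac2{Y_aY_b}\sum_{n\ge1}\ \sum_{j_1,\dots,j_n}\sqrt{y_{j_1}y_{j_n}}\;K_{j_nj_{n-1}}\cdots K_{j_2j_1}\,\zeta_{j_1}\cdots\zeta_{j_n}. \tag{4.1}$$
The inner sum is over walks from $a$ to $b$, and $\zeta_j=\zeta_{e(j)}$.

For a finite subgraph $H$ containing $a$ and $b$, let $Z^H_{ba}$ be obtained by setting $\zeta_e=0$ outside $H$. By Lemma 2.2(b), shrinking $H$ does not increase the norm. Since $K$ is unitary, $Z^H_{ba}$ is holomorphic on $\mathbb D^{E(H)}$. Let $g_v$ be the sum of the admittances of the edges at $v$ that are not in $H$.

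**Lemma 4.1.**

(a) *For $\zeta\in\mathbb D^{E(H)}$, the numbers $h_v=Z^H_{va}(\zeta)$ are the unique solution of*
$$g_vh_v+\sum_{e=vv'\in H}y_e\frac{(1+\zeta_e^2)h_v-2\zeta_eh_{v'}}{1-\zeta_e^2}=\delta_{va},\qquad v\in H. \tag{4.2}$$
*They satisfy*
$$\sum_vg_v|h_v|^2+\sum_{e=vv'\in H}\frac{y_e}2\Big(\operatorname{Re}\frac{1+\zeta_e}{1-\zeta_e}\,|h_v-h_{v'}|^2+\operatorname{Re}\frac{1-\zeta_e}{1+\zeta_e}\,|h_v+h_{v'}|^2\Big)=\operatorname{Re}h_a. \tag{4.3}$$

(b) *Let $H$ contain vertex-disjoint subgraphs $H_1\ni a_1,b_1$ and $H_2\ni a_2,b_2$, and the edge $e=b_1a_2$. For $1/2\le\mu\le1$,*
$$[Z^H_{b_2a_1}(\mu\zeta)]\ge[Z^{H_1}_{b_1a_1}(\mu\zeta)]\,[Z^{H_2}_{b_2a_2}(\mu\zeta)].$$

*Proof.* (a) Let $w=(I-K(\zeta))^{-1}u$, with $u$ given by (3.3) for $d_v=\delta_{va}$. For the directed edges $j$ starting at $v$, the junction conditions read
$$w_j+\zeta_jw_{\bar j}=\sqrt{y_j}\,h_v,\qquad\sum_j\sqrt{y_j}\,(w_j-\zeta_jw_{\bar j})=\delta_{va}.$$
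Solving the first equations on each edge and substituting in the second gives (4.2). Multiply (4.2) by $\bar h_v$, sum, and take real parts to get (4.3). The left side of (4.3) is positive definite, which proves uniqueness.

(b) We may assume that $H$ consists of $H_1$, $e$ and $H_2$. The coefficient of $\zeta_e$ in (4.1) comes from walks that cross $e$ exactly once. By (3.3) it equals $2y_eZ^{H_1}_{b_1a_1}Z^{H_2}_{b_2a_2}$. Apply Lemma 2.2(b),(c) and use $2y_e\mu\ge1$. ∎

We first treat subgraphs with many cycles or leaves. A suitable choice of phases contracts such a subgraph to a single junction carrying circles and closed branches.

**Lemma 4.2.** *Let $H$ be finite and connected. Suppose $a,b\in H$ are not leaves and $g_a\ge1$. If $H$ contains $k+2$ pairwise vertex-disjoint objects, each a cycle or a leaf, then $[Z^H_{ba}]=\infty$.*

*Proof.* Choose a spanning tree of $H$. For each chosen cycle, mark one of its edges outside the tree. For each chosen leaf, mark its edge. Delete all unmarked edges outside the tree. The unmarked edges now form a tree $T$ containing all vertices except the chosen leaves.

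Freeze the variables on $T$ at $\mu\in(0,1)$. By (4.3), $|h_a|\le1$ and $h_v-h_a=O(\sqrt{1-\mu})$ on $T$, uniformly in the marked variables. Now sum (4.2) over the vertices of $T$.

- An edge $vv'$ with both ends in $T$ contributes $y_e\frac{1-\zeta_e}{1+\zeta_e}(h_v+h_{v'})$. For unmarked edges this tends to zero as $\mu\uparrow1$.
- At a chosen leaf $v'$ with neighbor $v$, (4.2) gives $h_{v'}=2\zeta_eh_v/(1+\zeta_e^2)$. Its edge therefore contributes $y_e\frac{1-\zeta_e^2}{1+\zeta_e^2}h_v$.

Hence $h_b$ converges boundedly on $\mathbb D^{k+2}$ to
$$F(\zeta)=\Big(g+\sum_{l=0}^{k+1}c_l\frac{1-\zeta_l^{m_l}}{1+\zeta_l^{m_l}}\Big)^{-1},\qquad g\ge1,\quad c_l>0,\quad m_l\in\{1,2\}.$$
Lemma 2.2 gives $[F]\le[Z^H_{ba}]$.

For $\zeta_l=\exp(\mathrm i(\pi+2x_l)/m_l)$ with real $x_l\notin\pi\mathbb Z$, we have $F=(g+\mathrm i\sum_lc_l\cot x_l)^{-1}$. Choose the affine functions
$$x_l=c_l\varepsilon^2(1+\varepsilon\eta_l)\quad(1\le l\le k),\qquad x_0=c_0\varepsilon^4\Big(1-\varepsilon^4\xi-\varepsilon^3\sum_{l=1}^k\eta_l\Big).$$
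Choose a constant $x_{k+1}$ with $c_{k+1}\cot x_{k+1}=-\varepsilon^{-4}-k\varepsilon^{-2}$. Since $\cot x=1/x+O(x)$, for fixed $(\xi,\eta)$ and $\varepsilon\to0$ we get
$$c_l\cot x_l=\varepsilon^{-2}-\varepsilon^{-1}\eta_l+\eta_l^2+o(1),\qquad c_0\cot x_0=\varepsilon^{-4}+\xi+\varepsilon^{-1}\sum_{l=1}^k\eta_l+o(1).$$
Thus $F$ tends to $(g+\mathrm i(\xi+|\eta|^2))^{-1}$, and Lemma 2.4 gives $[F]=\infty$. ∎

The second construction uses a path. Let $y_0,y_1,\ldots\in[1,N]$, and let $s_1,s_2,\ldots$ have nonnegative real parts. For $n\ge2$ consider (4.2) on the path $1,\dots,n$, with source at $1$, admittance $y_l$ on the edge $\{l,l+1\}$, and
$$g_1=y_0+s_1,\qquad g_l=s_l\quad(1<l<n),\qquad g_n=y_n+s_n.$$
Put $F_n=h_n$. Identity (4.3), with $\operatorname{Re}g_l$ in place of $g_l$, shows that $F_n$ is well defined and bounded by $1$ on $\mathbb D^{n-1}$. It is holomorphic in $\zeta$ and continuous in the parameters.

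**Lemma 4.3.** *There are $L\ge2$ and $\delta>0$, depending only on $p$ and $N$, with the following property. Suppose that for each $1\le l\le L$, either $|s_l-\mathrm i|\le\delta$, or $s_l=0$ and $|y_l-y_{l-1}|\ge1/N$. Then $[F_n]\ge2$ for some $2\le n\le L$.*

*Proof.* Suppose not. Let $L\to\infty$ and $\delta\to0$, and pass to a diagonal subsequence of counterexamples. By Lemma 2.2(a), we obtain infinite sequences that satisfy the hypothesis with $\delta=0$ and have $[F_n]\le2$ for all $n$.

*Step 1: transfer matrices.* Put
$$U(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix},\qquad\Delta(t)=\begin{pmatrix}\mathrm e^t&0\\0&\mathrm e^{-t}\end{pmatrix}.$$
The edge terms in (4.2) are the flows leaving the vertex. Let $\phi$ denote the flow in the direction of increasing $l$. Along an edge with $\zeta_l=\mathrm e^{-\mathrm i\theta_l}$, the vector $(y^{1/2}h,\ \mathrm iy^{-1/2}\phi)^\top$ is multiplied by $U(\theta_l)$. At vertex $l$ the flow drops by $s_lh_l$, so this vector is multiplied by
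$$A_l=\begin{pmatrix}\sqrt{y_l/y_{l-1}}&0\\-\mathrm is_l/\sqrt{y_ly_{l-1}}&\sqrt{y_{l-1}/y_l}\end{pmatrix}.$$
The end conditions are $\phi=1-y_0h_1$ before vertex $1$ and $\phi=y_nh_n$ after vertex $n$. They give
$$F_n=\frac1{\sqrt{y_0y_n}\,\chi(M)},\qquad M=A_nU(\theta_{n-1})\cdots U(\theta_1)A_1,$$
where $\chi(M)=M_{11}+M_{22}+\mathrm i(M_{21}-M_{12})$. Since $|\chi|\ge2$ on $SL_2(\mathbb R)$, this formula also gives the radial limits at real $\theta$.

The $A_l$ lie in a compact subset of $SL_2(\mathbb R)\setminus SO(2)$. By the singular value decomposition, each is $\Delta(t_l)$ multiplied on both sides by rotations, with $0<t_-\le t_l\le t_+<\infty$. Also $\chi(U(\theta)MU(\theta'))=\mathrm e^{\mathrm i(\theta+\theta')}\chi(M)$. After translating the $\theta_l$ and multiplying $F_n$ by a unimodular constant, we may therefore assume $A_l=\Delta(t_l)$.

*Step 2: a cavity between two mirrors.* For large $m$, put $S=t_1+\dots+t_m$ and $\varepsilon=\mathrm e^{-S}$. Let $n\ge m+2k$ be the first index with $S':=t_{m+2k}+\dots+t_n\ge S$. Then $0\le S'-S\le t_+$.

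Set $\theta_l=0$ for $l<m$ and for $l\ge m+2k$. Name the remaining angles, in order, $\vartheta_1,\varphi_1,\dots,\vartheta_k,\varphi_k+\pi/2$. Since $\Delta(S')U(\pi/2)=U(\pi/2)\Delta(-S')$,
$$M=U(\pi/2)\Delta(-S')\,Q_k\Delta(t_{m+2k-2})Q_{k-1}\cdots\Delta(t_{m+2})Q_1\,\Delta(S),$$
where $Q_l=U(\varphi_l)\Delta(t_{m+2l-1})U(\vartheta_l)$.

Write $t=t_{m+2l-1}$. For $\vartheta$ near $\pi/4$, the first column of $\Delta(t)U(\vartheta)$ has polar angle $f_t(\vartheta)=\arctan(\mathrm e^{-2t}\tan\vartheta)$. Direct differentiation gives
$$f_t''(\pi/4)=\frac{4\mathrm e^{-2t}(1-\mathrm e^{-4t})}{(1+\mathrm e^{-4t})^2}>0.$$
Choose the affine functions
$$\vartheta_l=\pi/4+\varepsilon\eta_l,\qquad\varphi_l=-f_t(\pi/4)-\varepsilon f_t'(\pi/4)\eta_l+\varepsilon^2\xi.$$
The first column of $Q_l$ then has polar angle $\varepsilon^2\big(\xi+\tfrac12f_t''(\pi/4)\eta_l^2\big)+O(\varepsilon^3)$.

*Step 3: the limit.* Let $m\to\infty$ along a subsequence on which $t_{m+1},\dots,t_{m+2k-1}$, $S'-S$ and $y_n$ converge. The map $Q\mapsto\Delta(-S)Q\Delta(S)$ multiplies the lower left entry by $\varepsilon^{-2}$ and the upper right entry by $\varepsilon^2$. Hence
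$$\Delta(-S)Q_l\Delta(S)\longrightarrow\begin{pmatrix}c_l&0\\c_l(\xi+c_l'\eta_l^2)&1/c_l\end{pmatrix}$$
with constants $c_l,c_l'>0$.

It follows that $U(-\pi/2)M$ converges to a lower triangular matrix. Its diagonal entries are positive constants, and its lower left entry is $\kappa_0\xi+\sum_l\kappa_l\eta_l^2$ with positive coefficients. Thus $F_n$ converges to a function of the form (2.4). This contradicts Lemma 2.4. ∎

At a branching vertex, the value $s_l\approx\mathrm i$ will be supplied by side paths. Let $o_0,o_1,\dots,o_D$ be a path in $H$. Suppose $o_1,\dots,o_D$ are not leaves, differ from $a$ and $b$, and have no other edges in $H$. Index the edge $o_{l-1}o_l$ by $l$.

Eliminating $h_{o_D},\dots,h_{o_1}$ from (4.2) replaces the term of the first edge by $\mathcal Y_1h_{o_0}$, where $\mathcal Y_{D+1}=0$ and
$$\mathcal Y_l=y_l\frac{1+\zeta_l^2\varrho_l}{1-\zeta_l^2\varrho_l},\qquad\varrho_l=\frac{\Lambda_l-y_l}{\Lambda_l+y_l},\qquad\Lambda_l=g_{o_l}+\mathcal Y_{l+1}.$$
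Since $\Lambda_D\ge1$, every $\mathcal Y_l$ is continuous and has positive real part on the closed polydisc.

**Lemma 4.4.** *For each $\delta>0$ there is $D=D(N,\delta)$ such that, for every such path and every $s\in[1/N,1]$, some $\zeta\in\mathbb D^D$ satisfies $|\mathcal Y_1-\mathrm is|<\delta$.*

*Proof.* The choices $\zeta_l=1$ and $\zeta_l=\mathrm i$ give $\mathcal Y_l=\Lambda_l$ and $\mathcal Y_l=y_l^2/\Lambda_l$, respectively. Let $W_l$ be the largest value of $\mathcal Y_l$ for $\zeta_l,\dots,\zeta_D\in\{1,\mathrm i\}$. The value $y_l^2/W_l$ is also attained, so $W_l\ge y_l\ge1$.

For $l<D$ we have $W_l\ge W_{l+1}+g_{o_l}$. There are three cases.

- If $o_l$ has degree at least three, then $W_l\ge W_{l+1}+1$.
- If $o_l$ has degree two and $y_l>y_{l+1}$, take $\mathcal Y_{l+1}=y_{l+1}^2/W_{l+1}$ and $\zeta_l=\mathrm i$. This gives $W_l\ge(y_l/y_{l+1})^2W_{l+1}\ge W_{l+1}+N^{-2}$.
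- Otherwise $y_{l+1}\ge y_l+1/N$. This cannot occur for $N^2$ consecutive indices.

Thus $W_2\to\infty$ as $D\to\infty$, uniformly over all paths. We can therefore make $\varrho_1$ uniformly close to $1$.

Choose $\zeta_1\in\mathbb T$ with $y_1(1+\zeta_1^2)/(1-\zeta_1^2)=\mathrm is$. Since $s\le y_1$, we have $|1-\zeta_1^2|\ge\sqrt2$. Hence $|\mathcal Y_1-\mathrm is|<\delta$ for large $D$. Finally, move all variables slightly into $\mathbb D$. ∎

We now combine the two constructions. For a geodesic $v_0,v_1,\dots$ and integers $s\le t$, let $H[s,t]$ be the subgraph induced on the vertices of
$$\bigcup_{s\le l\le t}B\big(v_l,\min\{l-s,\,t-l\}\big).$$
It is connected, and its vertices have distance from $v_0$ between $s$ and $t$. Disjoint index intervals therefore give disjoint subgraphs.

Put $\Phi_\mu[s,t]=[Z^{H[s,t]}_{v_tv_s}(\mu\zeta)]$. By Lemma 4.1(b), for $1/2\le\mu\le1$ and $s\le t<t'$,
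$$\Phi_\mu[s,t']\ge\Phi_\mu[s,t]\,\Phi_\mu[t+1,t'],\qquad\Phi_\mu[s,s]=1/Y_{v_s}\ge N^{-2}. \tag{4.4}$$

**Lemma 4.5.** *Along every infinite geodesic ray in a network satisfying* (H$_N$)*, $\sup_t\Phi_1[0,t]=\infty$.*

*Proof.* *Case 1: for some $R$, infinitely many of the balls $B(v_l,R)$ contain a cycle or a leaf.* Choose $k+2$ disjoint such balls with $l>R$. For large $t$ they all lie in $H[1,t]$. This subgraph omits $v_0$, so $g_{v_1}\ge1$. Lemma 4.2 gives $\Phi_1[1,t]=\infty$, and (4.4) gives $\Phi_1[0,t]=\infty$.

*Case 2: there is no such $R$.* Take $L,\delta$ from Lemma 4.3 and $D=D(N,\delta/N)$ from Lemma 4.4. There is $s_0\ge D$ such that, for all $l\ge s_0$, the ball $B(v_l,3D)$ contains no cycle and no leaf of $G$.

For $l\ge s_0$, extend each edge at $v_l$ that is not on the ray to a path of length $D$ starting at $v_l$. Apart from their initial vertices, these side paths meet neither the ray nor each other. Indeed, such a meeting would involve ray vertices at distance at most $2D$ and would create a cycle in $B(v_l,3D)$.

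At each $v_l$ of degree at least three, freeze each side path so that $\mathcal Y_1$ is within $\delta/N$ of $\mathrm i/(\deg v_l-2)$. Their total contribution is then within $\delta$ of $\mathrm i$. At vertices of degree two, (H$_N$) supplies the other alternative in Lemma 4.3.

By that lemma and Lemma 2.2(d), each $s\ge s_0$ starts a segment $v_s,\dots,v_{s'}$ with $[Z^T_{v_{s'}v_s}]\ge2$, where $T$ is the segment together with its side paths. Take $m$ consecutive such segments starting at $s_0$. Add the $s_0$ ray vertices before them and the $D$ ray vertices after them, ending at $v_t$. All these pieces are disjoint and lie in $H[0,t]$. Lemma 4.1(b) gives
$$\Phi_1[0,t]\ge2^mN^{-2(s_0+D)}.$$
Since $m$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.2.* We first claim that there are $L_1\in\mathbb N$ and $\mu_*\in[1/2,1)$, depending only on $p$ and $N$, such that every geodesic of length $L_1$ in a network satisfying (H$_N$) has
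$$\Phi_{\mu_*}[0,t]\ge2\quad\text{for some }t\le L_1. \tag{4.5}$$

Otherwise, for each $n\ge2$ there is a network with a geodesic of length $n$ such that $\Phi_{1-1/n}[0,t]<2$ for all $t\le n$. Number the vertices of each network in order of distance from $v_0$. Since the degrees are bounded, a diagonal subsequence has the following properties: each ball about $v_0$, with its marked geodesic, is eventually constant, and its admittances converge.

The limit network satisfies (H$_N$) and contains a geodesic ray. The series defining $\Phi_\mu[0,t]$ depends only on $B(v_0,t+1)$, and its coefficients are continuous in $\mu$ and the admittances. By Lemma 2.2(a), the limit has $\Phi_1[0,t]\le2$ for all $t$. This contradicts Lemma 4.5 and proves (4.5).

Now take a geodesic from $a$ to $b$. While at least $L_1+1$ vertices remain, remove an initial segment given by (4.5). At most $L_1$ vertices are left at the end. By (4.4),
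$$[Z_{ba}(\mu_*\zeta)]_p\ge\tfrac12N^{-2L_1}\,2^{\operatorname{dist}(a,b)/(L_1+1)}\ge c\,\mathrm e^{c\operatorname{dist}(a,b)}. \tag{4.6}$$
The same bound holds for the conjugate exponent, so from now on $p\ne2$ is arbitrary.

Put $\sigma_*=-\log\mu_*$. If $\tau$ is independent and $\sigma\bar\tau\le\sigma_*$, Lemmas 2.3(b) and 2.2(b) give
$$\gamma_p(a,b)\ge[Z_{ba}(\mathrm e^{-\sigma\tau}\zeta)]_p\ge[Z_{ba}(\mu_*\zeta)]_p.$$
This proves (3.4).

Finally, let $G$ be infinite. The junction conditions give $Y_bh_b=2\sum_j\sqrt{y_j}\,w_j-d_b$, where $j$ runs over the directed edges starting at $b$. By Lemma 2.1, exponential stability would bound $\gamma_p(a,b)$ uniformly in $b$, contrary to (3.4). So the network with damping $\sigma_*/\bar\tau$ is not exponentially stable. Its solution operators form a locally bounded semigroup, and hence all have norm at least $1$. Since $S_\sigma(t)=\mathrm e^{-\sigma t}S_0(t)$, (3.5) follows. ∎

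### 4.3. Proof of Proposition 3.3

(a) For $n\ge1$, the degree-$n$ part of (4.1) is $2(Y_aY_b)^{-1/2}$ times a matrix coefficient of $\operatorname{diag}(\zeta_j)K(\zeta)^{n-1}$ between unit vectors of $\ell^2$. It vanishes for $n<\operatorname{dist}(a,b)$, and its modulus is at most $2\mu^n$ when all $|\zeta_e|\le\mu$. Summing and applying Plancherel's theorem gives the bound on $\gamma_2$.

The rows and columns of $K$ are unit vectors in $\ell^2$ with at most $N$ nonzero entries. So $K$ has norm at most $\sqrt N$ on $\ell^1$ and on $\ell^\infty$. By interpolation, the lifted gain operator of $K(\mathrm e^{-\sigma\tau})$ has norm at most $\mu N^{|1/p-1/2|}$. Apply Theorem 3.1.

(b) Suppose all $|\zeta_e|\le\kappa$. The rows and columns of $K(\zeta)^n$ have $\ell^2$ norm at most $\kappa^n$. They have $\mathrm e^{o(n)}$ nonzero entries, uniformly. Hence $\|K(\zeta)^n\|_{\mathcal L(\ell^p)}\le\mathrm e^{o(n)}\kappa^n$, uniformly in $\zeta$.

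Taking $\kappa=\mu$ bounds the Hale–Silkowski radius. Taking $\kappa=\sqrt\mu$ and summing the Neumann series bounds $(I-PD_\lambda)^{-1}$, because $PD_\lambda=K(\mathrm e^{-(\lambda+\sigma)\tau})$.

The resolvent equation with right side $f$ has the solution
$$z_j(x)=\mathrm e^{-(\lambda+\sigma)x}w_j+\tilde f_j(x),\qquad\tilde f_j(x)=\int_0^x\mathrm e^{-(\lambda+\sigma)(x-s)}f_j(s)\,ds,$$
where $w=(I-PD_\lambda)^{-1}K(\tilde f_j(\tau_j))_j$. This is uniformly bounded in $X_p$ on the stated half-plane.

(c) Label the channels by the values of their travel times. The label set is then finite, so (b) and Theorem 3.1 apply. ∎

## 5. Application: lossy lines, layered media and grids

In (3.2), pressure and flow have the same damping. Friction in a pipe acts only on the flow. We therefore consider the general telegraph system
$$\partial_th+y_e^{-1}\partial_x\phi=-\alpha_eh,\qquad\partial_t\phi+y_e\partial_xh=-\beta_e\phi,\qquad\alpha_e,\beta_e\ge0, \tag{5.1}$$
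with the same junction conditions.

**Corollary 5.1.** *Let $p\ne2$, assume* (H$_N$)*, and let the travel times be independent. If $(\alpha_e+\beta_e)\tau_e\le2\sigma_*$ for all $e$, then (3.4) holds for (5.1). If $G$ is also infinite, (5.1) is not exponentially stable in $X_p$.*

*Proof.* In the variables $z_j$ the losses form a bounded operator on $X_p$. Integration along characteristics and Gronwall's inequality give well-posedness and (2.3). Lemma 2.1 thus remains valid, and it suffices to prove (3.4).

On a line $\operatorname{Re}\lambda=\lambda_0$ with $\lambda_0$ large, the transfer function $\mathcal H(\lambda)$ from $d_a$ to $h_b$ is given by (3.3) and (4.1), with $y_e$ and $\zeta_e$ replaced by
$$y_e\sqrt{\frac{\lambda+\alpha_e}{\lambda+\beta_e}}\qquad\text{and}\qquad\exp\Big(-\tau_e\sqrt{(\lambda+\alpha_e)(\lambda+\beta_e)}\Big).$$
The series converges uniformly on that line.

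Put $\sigma_e=(\alpha_e+\beta_e)/2$. By Dirichlet's approximation theorem and a diagonal choice, there are $\xi_n\to\infty$ with $\mathrm e^{\mathrm i\xi_n\tau_e}\to1$ for every $e$. Hence
$$\mathcal H(\lambda+\mathrm i\xi_n)\to Z_{ba}\big((\mathrm e^{-(\lambda+\sigma_e)\tau_e})_e\big)$$
boundedly on the line.

A frequency shift only modulates the input and the output, so it preserves the $L^p$ gain. For bounded, compactly supported inputs, Plancherel's theorem shows that the corresponding outputs converge in $L^2_{\rm loc}$. The limiting system therefore has gain at most $\gamma_p(a,b)$. Since $\sigma_e\tau_e\le\sigma_*$, Lemmas 2.3(b) and 2.2(b) and estimate (4.6) complete the proof. ∎

For $p=\infty$, the uniform boundedness principle gives a concrete consequence. In an infinite network satisfying these assumptions, a suitable bounded disturbance at any one prescribed junction produces unbounded pressures in the network.

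**Example 5.2 (a layered medium).** Let $G=\mathbb Z$, with admittances alternating between $1$ and $2$. Then (3.2) is the one-dimensional acoustic system in a medium made of two materials. If all travel times equal $1$, Proposition 3.3(c) gives ISS in every $X_p$ for every $\sigma>0$.

Now draw the travel times independently and uniformly from $[1,1+\varepsilon]$, where $0<\varepsilon\le1$. They are almost surely rationally independent. For $p\ne2$ and $0<\sigma<\sigma_*/2$, the solution operator then grows in $X_p$ at least like $\mathrm e^{(\sigma_*/2-\sigma)t}$. This rate does not depend on $\varepsilon$. Meanwhile $\|S_\sigma(t)\|_{\mathcal L(X_2)}=\mathrm e^{-\sigma t}$, and all tests in Proposition 3.3(b) are satisfied.

**Example 5.3 (the square grid).** Let $G=\mathbb Z^2$, $y\equiv1$ and $p\in\{1,\infty\}$, with independent travel times. For these exponents, $[F]_p$ is the absolute sum of the coefficients of a scalar series.

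A self-avoiding path with $n\ge1$ edges is the only walk from $a$ that has its monomial. Its coefficient in (4.1) is $2^{-n-2}$. The number $a_n$ of such paths using only north, east and west steps satisfies $a_n=2a_{n-1}+a_{n-2}$, with $a_0=1$ and $a_1=3$. Thus $a_n\ge(1+\sqrt2)^n$. These paths have at most $(2n+1)^2$ endpoints, so Lemma 2.3(b) gives
$$\sup_b\gamma_p(a,b)\ge\frac1{4(2n+1)^2}\Big(\frac{1+\sqrt2}2\,\mathrm e^{-\sigma\bar\tau}\Big)^n .$$
The grid therefore fails to be exponentially stable in $X_1$ and $X_\infty$ whenever $\sigma\bar\tau<\log\frac{1+\sqrt2}2\approx0.188$. With equal travel times it is ISS for every $\sigma>0$.

## Appendix A. Technical lemmas

*Proof of Lemma 2.2.* Each test sum involves finitely many coefficients. This proves (a).

For (b), the test sum of $F(\mu\zeta)$ is a polynomial in finitely many $\mu_e$. If all $|\mu_e|=1$, the factor $\mu^{\mathbf n}$ can be absorbed by replacing $W(\mathbf m)$ with $\mu^{-\mathbf m}W(\mathbf m)$ and $W'(\mathbf m)$ with $\mu^{\mathbf m}W'(\mathbf m)$. The polynomial is thus bounded by $[F]_p$ on the torus. The maximum principle and Cauchy's estimates give the claims, since multiplication by a monomial preserves the norm.

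For the first claim in (c), exchange $W$ and $W'$ and reflect $\Gamma$. For the second, use tensor products of test functions.

For (d), let $\zeta_e$ be frozen at $\mu\in\mathbb D$. First replace $\zeta_e$ by $\mu\zeta_e$, using (b). For fixed values of the other indices, the coefficients are then summable in $n_e$. Test with $W\otimes m^{-1/p}\mathbf 1_{[1,m]}$ and $W'\otimes m^{-1/p'}\mathbf 1_{[1,m]}$, and let $m\to\infty$. ∎

*Proof of Lemma 2.3.* (a) We use the averaging argument of [4]. Let $w,w'$ be test functions and $Q\subset\Gamma$ a finite set. Put $W_t(\mathbf m)=\mathbf 1_Q(\mathbf m)w(t+\mathbf m\cdot\tau)$, and define $W_t'$ in the same way. Integrating the test sum over $t$ and using Hölder's inequality gives
$$\Big|\sum_{\mathbf n}\frac{|Q\cap(Q-\mathbf n)|}{|Q|}\int\langle c(\mathbf n)w(t-\mathbf n\cdot\tau),w'(t)\rangle\,dt\Big|\le[F]_p\|w\|_p\|w'\|_{p'}.$$
Let $Q$ be a cube of side $m$ in the first $m$ coordinates (in all coordinates if $|E|<m$). Dominated convergence as $m\to\infty$ proves the claim.

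(b) Given finitely supported $W,W'$, put $w=\sum_{\mathbf m}W(\mathbf m)\mathbf 1_{(0,\varepsilon)}(\cdot-\mathbf m\cdot\tau)$, and define $w'$ in the same way. By independence, the pulses in each sum are disjoint for small $\varepsilon$. Hence $\|w\|_p\|w'\|_{p'}=\varepsilon\|W\|_p\|W'\|_{p'}$. Moreover,
$$\frac1\varepsilon\int\langle F_\tau w,w'\rangle\,dt=\sum_{\mathbf m,\mathbf m',\mathbf n}\langle c(\mathbf n)W(\mathbf m),W'(\mathbf m')\rangle\Big(1-\frac{|(\mathbf m+\mathbf n-\mathbf m')\cdot\tau|}\varepsilon\Big)_+ .$$
The summability assumption allows us to let $\varepsilon\to0$ term by term. By independence, only the terms with $\mathbf m'=\mathbf m+\mathbf n$ survive. Their sum is the test sum defining $[F]_p$. ∎

*Proof of Lemma 2.4.* Suppose $[F_n]_p\le M$ for all $n$. For $\mu<1$, the series $F_n(\mu\mathrm e^{-\mathrm i\theta^n(0)}\zeta)$ has summable coefficients. Apply Lemmas 2.2(b) and 2.3(a) to it, with $\tau_e=\nabla\theta^n_e$. This shows that $F_n(\mu\mathrm e^{-\mathrm i\theta^n})$ is a Fourier multiplier on $L^p(\mathbb R^{1+k})$ of norm at most $M$.

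By Plancherel's theorem and Fatou's lemma, this bound survives bounded almost everywhere limits. So (2.4) is an $L^p$ multiplier. After rescaling the coordinates, so is $(1+\mathrm i(\xi+|\eta|^2))^{-1}$. Call its operator $T$.

Unboundedness of such operators goes back to [10]. For our range of $k$ there is a direct proof. For $\operatorname{Re}s>0$, let $\psi_s$ be the Gaussian on $\mathbb R^k$ with Fourier transform $\mathrm e^{-s|\eta|^2}$. With $\nu=k(1/p-1/2)$,
$$\|\psi_s\|_p=C_{k,p}\,|s|^{\nu}(\operatorname{Re}s)^{-k/(2p)}.$$
For $0<\varepsilon<1$, put $f(t,\cdot)=\mathbf 1_{(0,\varepsilon)}(t)\,\mathrm e^{-t}\psi_{\varepsilon+\mathrm it}$. The symbol of $T$ equals $\int_0^\infty\mathrm e^{-s}\mathrm e^{-\mathrm is\xi}\mathrm e^{-\mathrm is|\eta|^2}ds$. Hence $Tf(t,\cdot)=\varepsilon\,\mathrm e^{-t}\psi_{\varepsilon+\mathrm it}$ for $t>\varepsilon$. Integrating over $1<t<2$ gives
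$$\frac{\|Tf\|_p}{\|f\|_p}\ge C'\varepsilon^{\,1-1/p-\nu}$$
with $C'>0$. Since $1-1/p<1/2\le\nu$, the right side tends to infinity as $\varepsilon\to0$. This is a contradiction. ∎
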